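\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\PF}{\mathcal{P}}
\newcommand{\Ch}{\hat{\mathcal{C}}}
\newcommand{\Ph}{\hat{\mathcal{P}}}
\newcommand{\ws}{w^\star}
\newcommand{\wh}{\hat w}

\title{Pareto Recovery from Noisy Preferences:\\ A Proof by One Application of Markov's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with $d$ objectives can learn how a person weighs them by asking for comparisons of trajectories. Cherukuri and Lala state that $\mathcal O(d\log(1/\delta)/\epsilon^2)$ Bradley--Terry comparisons suffice to recover the Pareto front to scalarized accuracy $\epsilon$ with confidence $1-\delta$. We give a one-page, self-contained proof, using the same logistic estimator. We integrate the square root of the likelihood ratio over a shell around the true weight vector. This integral has small mean, and an inaccurate estimate forces it to be large. The proof needs no uniform convergence and no concentration inequality for gradients or matrices, and it treats fixed and random queries together. It also shows that the inferred cone contains the true weight vector and that $\mathcal O(1/\epsilon)$ trajectories represent the whole front.
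\end{abstract}

\section{Introduction}

In preference-based multi-objective inverse reinforcement learning (MO-IRL), each trajectory $\tau$ has a return $R(\tau)\in\R^d$. A person compares trajectories, with noise, according to a hidden weight vector $\ws$. The main theorem of Cherukuri and Lala \cite[Theorem 6.1]{CL} says that $\mathcal O(d\log(1/\delta)/\epsilon^2)$ comparisons yield a set of directions $\Ch$ and a subset $\Ph$ of the Pareto front $\PF$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
\forall\tau\in\PF\quad\exists\hat\tau\in\Ph\quad\forall w\in\Ch:\qquad
|w^\top R(\tau)-w^\top R(\hat\tau)|\le\epsilon .
\end{equation}

The work lies in estimating $\ws$ at rate $N^{-1/2}$ from $N$ comparisons. The argument in \cite{CL} uses Rademacher bounds and strong convexity, followed by a net of the sphere. It needs the loss to be uniformly accurate to order $\epsilon^2$, so as written it costs order $\epsilon^{-4}$ comparisons. The simplest correct argument we know in the literature bounds the gradient of the empirical loss with a vector tail inequality. For random queries it must also bound the Hessian with a matrix tail inequality.

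We avoid both. Curvature from below is used only inside an expectation, where the population covariance appears by itself. On the observed sample we use only convexity and curvature from above, and these hold for every sample. Thus the only random quantity to control is one nonnegative number, and its mean suffices.

\section*{Contributions}
\begin{itemize}
\item We prove the $N^{-1/2}$ rate for the logistic estimator from Taylor's formula and the inequalities of Jensen and Markov (Theorem~\ref{thm:ident}).
\item We deduce the recovery theorem of \cite{CL} (Theorem~\ref{thm:main}). On its own, \eqref{eq:goal} can be met without data by returning $\Ph=\PF$. We therefore prove it together with two conclusions that give it statistical content: $\ws\in\Ch$ and $|\Ph|=\mathcal O(1/\epsilon)$.
\item As in \cite{CL}, the constant depends on how well the queries span $\R^d$. A separate lower bound shows that those two conclusions make such a dependence necessary (Theorem~\ref{thm:lower}).
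\end{itemize}

\section{Related Work}

\subsection{Estimation from Pairwise Comparisons}

The closest estimates are those of Shah et al.\ \cite{Shah} and Zhu, Jordan and Jiao \cite[Lemma 3.1]{ZJJ}. They combine strong convexity with a tail bound for sub-Gaussian quadratic forms \cite{HKZ} to control the error in the empirical covariance norm. For random queries, as in \cite{CL}, one then needs a lower bound on that covariance, such as the matrix Chernoff inequality \cite{Tropp}. Finer results use self-concordance or a detailed study of the empirical Hessian \cite{Bach,CLM,LX}. Chardon, Pathak and Zhivotovskiy \cite{CPZ} bound the log-likelihood ratio for arbitrary designs, where a factor $\log(eN/d)$ is in general unavoidable. The rate in Theorem~\ref{thm:ident} is therefore known, and our contribution is its proof.

\subsection{Likelihood Ratios and Averaging}

The ingredients of that proof are classical. Ibragimov and Has'minskii \cite{IH} control maximum likelihood through the mean of the square root of the likelihood ratio, together with estimates on the oscillation of the likelihood process; see also \cite{GS}. Using convexity to restrict attention to a sphere follows Hjort and Pollard \cite{HP}. In one dimension the sphere has two points and these two ideas suffice, as in Wang and Gao \cite[Appendix C.2]{WG}.

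Replacing a supremum by an average over perturbed parameters is the PAC-Bayesian method \cite{Zhang,AC}. In particular, Lee, Yun and Jun \cite{LYJ} integrate the likelihood ratio and compare volumes, obtaining likelihood confidence sets with threshold of order $d\log N+\log(1/\delta)$. We average its square root over a shell whose radius is the target accuracy. This bounds the parameter error directly, with no $\log N$.

\subsection{Multi-Objective Decision Making}

Representing a Pareto front by a small set of rounded objective values goes back at least to Papadimitriou and Yannakakis \cite{PY}. Our selection step is the usual greedy packing argument. Shao et al.\ \cite{Shao} learn a linear preference from comparisons of policies under a different feedback model. Our lower bound uses Fano's method for approximate recovery \cite{DW}, and parallels the $d^2/\epsilon^2$ bound for linear decision problems in \cite{Wag}.

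\section{Preliminaries}

\subsection{Pareto Optimality}

Each trajectory $\tau$ has a known return $R(\tau)\in\R^d$. The \textbf{Pareto front} $\PF$ consists of those $\tau$ for which no $\tau'$ satisfies $R(\tau')\ge R(\tau)$ coordinatewise and $R(\tau')\ne R(\tau)$. All norms are Euclidean.

\subsection{The Logistic Family}

For $z\in\R$ and $y\in\{0,1\}$, put
\[
A(z)=\log(1+e^z),\qquad p_z(y)=e^{yz-A(z)}.
\]
Then $p_z$ is the Bernoulli law with log-odds $z$. The curvature $A''(z)=1/(2+e^z+e^{-z})$ lies in $(0,1/4]$ and decreases with $|z|$.

\section{Problem Formulation}

The $i$th query presents two trajectories with return difference $\Delta_i=R(\tau_i)-R(\tau_i')$. Its label is $y_i=1$ if $\tau_i$ is preferred and $y_i=0$ otherwise. The observations $(\Delta_i,y_i)$, $1\le i\le N$, are independent. The queries may be deterministic or random.

\subsection*{Assumptions}

We use the four hypotheses of \cite{CL}, giving names to their constants.
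\begin{itemize}
\item[(B1)] The vector $\ws$ lies in a known compact set $\C\subset\R^d_+$. Let $S=\max_{w\in\C}\|w\|$.
\item[(B2)] Any two returns are at distance at most $B$.
\item[(B3)] Given $\Delta_i$, the label $y_i$ has law $p_z$ with $z=\Delta_i^\top\ws$.
\item[(B4)] The queried differences span $\R^d$. Let $\lambda>0$ satisfy $\Sigma:=\frac1N\sum_i\E[\Delta_i\Delta_i^\top]\succeq\lambda I$.
\end{itemize}
We do not need convexity of $\C$ or the bound on its angular diameter in \cite{CL}. An inverse temperature can be absorbed into $\ws$. Throughout,
\[
\kappa=A''(BS+1).
\]

The number $\lambda$ can be taken independent of $N$. For identically distributed queries whose support spans $\R^d$, the matrix $\Sigma$ is fixed and positive definite. A learner who chooses the queries can sample uniformly from any $d$ pairs with linearly independent differences. Moreover, on $\C$ the Hessian of the mean population loss lies between $\kappa\Sigma$ and $\Sigma/4$. So $\lambda$ plays the role of the strong convexity constant that the $\mathcal O$-notation of \cite{CL} suppresses.

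\subsection*{Learning Objective}

As in \cite{CL}, the estimator minimizes the logistic loss:
\[
\wh\in\operatorname*{arg\,min}_{w\in\C}L(w),\qquad
L(w)=\sum_{i=1}^N\bigl(A(\Delta_i^\top w)-y_i\,\Delta_i^\top w\bigr).
\]
The function $L$ is convex on $\R^d$, and $L(\wh)\le L(\ws)$.

\section{Identifiability of the Preference Direction}

\begin{theorem}[Localization of the Likelihood]\label{thm:ident}
Assume (B1)--(B4). Let $0<\rho\le1/(2B)$ and $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:N}
N\ \ge\ N_0(\rho,\delta):=\frac{128}{\kappa\lambda\rho^2}
\left(\frac d2\log\frac{18B^2}{\kappa\lambda d}+\log\frac1\delta\right).
\end{equation}
Then, with probability at least $1-\delta$, every $w\in\R^d$ with $L(w)\le L(\ws)$ satisfies $\|w-\ws\|<\rho$. In particular, $\|\wh-\ws\|<\rho$.
\end{theorem}

\paragraph{Proof Sketch.} The full proof is in Appendix~\ref{app:ident}. Let $Z$ be the integral of $F(w)=e^{(L(\ws)-L(w))/2}$ over a shell around the sphere $\|w-\ws\|=\rho$.
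\begin{enumerate}
\item \textbf{The Mean Is Small:} $\E F(w)$ is a product over the comparisons, and it is exponentially small on the shell.
\item \textbf{Failure Makes the Integral Large:} If the conclusion fails, convexity gives a point of the sphere where $F\ge1$. Since $A''\le1/4$, the average of $F$ over a small ball around that point cannot be too small.
\item \textbf{Markov's Inequality:} The failure probability is at most the ratio of the two bounds on $Z$.
\end{enumerate}

This also gives the cone identifiability of \cite[Theorem 5.2]{CL}. On the same event, the convex hull of $\{w:L(w)\le L(\ws)\}$ lies within $\rho$ of $\ws$. If $\rho<\|\ws\|$, every direction in the cone it generates is therefore within angle $\arcsin(\rho/\|\ws\|)$ of $\ws$.

\section{Sample Complexity of Pareto Recovery}

\subsection{Setup}

Because \eqref{eq:goal} is not invariant under scaling of $w$, the cone must be truncated, as the compactness in (B1) already requires. Given $\epsilon>0$, set
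\begin{equation}\label{eq:cone}
\rho=\frac{\min\{\epsilon,1\}}{2B},\qquad
\Ch=\{tw:\ 0\le t\le1,\ w\in\C,\ \|w-\wh\|\le\rho\}.
\end{equation}

\begin{definition}[Matching]
A trajectory $\hat\tau$ \emph{matches} $\tau$ if $|w^\top(R(\tau)-R(\hat\tau))|\le\epsilon$ for all $w\in\Ch$.
\end{definition}

To build $\Ph$, start from the empty set and keep adding a trajectory of $\PF$ that no current member matches, for as long as one exists.

\subsection{Theoretical Guarantee}

\begin{theorem}[$\epsilon$-Pareto Recovery]\label{thm:main}
Assume (B1)--(B4), let $\epsilon>0$ and $\delta\in(0,1)$, and let $N\ge N_0(\rho,\delta)$. The construction stops with a set $\Ph\subseteq\PF$ that satisfies \eqref{eq:goal} and
\[
|\Ph|\le1+\frac{2BS}{\epsilon}.
\]
With probability at least $1-\delta$ we have $\ws\in\Ch$, so that \eqref{eq:goal} holds in particular for the true scalarization.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For $\epsilon\le1$ and $\delta\le1/2$, the sample size is
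\[
N_0=\frac{512B^2}{\kappa\lambda\epsilon^2}
\left(\frac d2\log\frac{18B^2}{\kappa\lambda d}+\log\frac1\delta\right)
=\mathcal O\!\left(\frac{d+\log(1/\delta)}{\epsilon^2}\right)
=\mathcal O\!\left(\frac{d\log(1/\delta)}{\epsilon^2}\right),
\]
with constants depending only on $B$, $S$ and $\lambda$. The range $1<\epsilon<BS$ changes only the constant. For $\epsilon\ge BS$ no comparisons are needed, since any two trajectories agree to within $\epsilon$ on all of $\C$.

\subsection*{Lower Bounds and the Role of Conditioning}

Taking traces in (B4) gives $B^2/\lambda\ge d$. Hence $B$ and $\lambda$ cannot both stay fixed as $d$ grows, here or in \cite{CL}. The next result shows that this cost is real. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}[Lower Bound for Small Fronts]\label{thm:lower}
Let $0<\epsilon\le1$ and $K\ge1$, and let $d\ge32\log(4K)$ be even. There is an instance with $B=2$ and $S=3$, on which uniformly random pairs give $\lambda=8/(9d)$, with the following property. Suppose a learner makes $N$ nonadaptive queries and returns $\Ph\subseteq\PF$ with $|\Ph|\le K$. Suppose that, for every $\ws\in\C$, \eqref{eq:goal} holds with $\Ch=\{\ws\}$ with probability at least $1/2$. Then
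\[
N\ge\frac{d^2}{256\,\epsilon^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. On this instance Theorem~\ref{thm:main} uses $\mathcal O(d^2/\epsilon^2)$ comparisons at $\delta=1/2$, with an absolute constant. It is therefore optimal there, among learners with the same output size, once $d\ge32\log(4+48/\epsilon)$.

\section{Algorithm for Pareto Front Recovery}

Algorithm~\ref{alg} collects the construction. It uses a single logistic fit.

\begin{algorithm}[ht]
\caption{Pareto Recovery from One Logistic Fit}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} comparisons $(\Delta_i,y_i)_{i\le N}$, returns $R$, the set $\C$, tolerance $\epsilon$
\State Compute $\wh$, form $\Ch$ by \eqref{eq:cone}, and set $\Ph\gets\emptyset$
\While{some $\tau\in\PF$ is matched by no member of $\Ph$}
\State Add $\tau$ to $\Ph$
\EndWhile
\State \Return $\Ch$ and $\Ph$
\end{algorithmic}
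\end{algorithm}

\subsection*{Other Choices of Cone}

Conclusion \eqref{eq:goal} does not depend on the choice \eqref{eq:cone}. Let $\Ch$ be any set of vectors of norm at most $S'$, such as the unit vectors in the conic hull of several estimators used in \cite{CL}. The selected returns are then more than $\epsilon/S'$ apart and lie in a bounded set. So the loop stops, and \eqref{eq:goal} holds when it does.

\subsection*{Selection by Scalarized Maximization}

The algorithm in \cite{CL} keeps only maximizers of scalarizations. This is enough for the part of the front that $\Ch$ supports. Indeed, let $\hat\tau$ maximize $\wh^\top R$, let $\tau$ maximize $u^\top R$ for some $u$ with $\|u-\wh\|\le\rho$, and put $D=R(\hat\tau)-R(\tau)$. Then
\[
0\le\wh^\top D\le(\wh-u)^\top D\le\rho B,
\]
so $|w^\top D|\le2\rho B\le\epsilon$ on $\Ch$. Thus one maximizer matches all such $\tau$.

Maximizers do not suffice for the whole front. The returns $(1,0)$, $(0,1)$ and $(\frac14,\frac14)$ are all Pareto-optimal, but the third maximizes no nonzero nonnegative scalarization. Under every $w\in[\frac34,\frac54]^2$ it scores at least $\frac14$ below each of the others. So for $\ws=(1,1)$ and $\epsilon<\frac14$, a set of maximizers violates \eqref{eq:goal} whenever $\Ch$ contains a point near $\ws$. This is why Algorithm~\ref{alg} selects from all of $\PF$.

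\section{Conclusion and Future Work}

The sample complexity of Pareto recovery follows from the mean of one integral and a packing bound on an interval. The argument uses the Bradley--Terry law exactly, through the mean of the likelihood ratio's square root. It would be useful to have an equally short treatment of misspecified feedback, and of data pooled from people with different weights.

\begin{thebibliography}{99}\small
\bibitem{CL} K. Cherukuri and A. Lala. Learning Pareto-optimal rewards from noisy preferences: A framework for multi-objective inverse reinforcement learning. arXiv:2505.11864, 2025.
\bibitem{Shah} N. B. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran and M. J. Wainwright. Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. \emph{JMLR} 17, 2016.
\bibitem{ZJJ} B. Zhu, M. I. Jordan and J. Jiao. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. \emph{ICML}, 2023.
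\bibitem{HKZ} D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.} 17, 2012.
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{Bach} F. Bach. Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.} 4, 2010.
\bibitem{CLM} H. Chardon, M. Lerasle and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137, 2024.
\bibitem{LX} Y. Li and H. Xu. Error bounds for statistical estimators in BTL model with parametric multivariate utility functions. arXiv:2609.26326, 2026.
\bibitem{CPZ} H. Chardon, R. Pathak and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.
\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
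\bibitem{GS} Y. Golubev and V. Spokoiny. Exponential bounds for minimum contrast estimators. arXiv:0901.0655, 2009.
\bibitem{HP} N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993.
\bibitem{WG} Q. Wang and C. Gao. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749, 2026.
\bibitem{Zhang} T. Zhang. From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34, 2006.
\bibitem{AC} J.-Y. Audibert and O. Catoni. Robust linear least squares regression. \emph{Ann. Statist.} 39, 2011.
\bibitem{LYJ} J. Lee, S.-Y. Yun and K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. \emph{NeurIPS}, 2024.
\bibitem{PY} C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. \emph{FOCS}, 2000.
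\bibitem{Shao} H. Shao, L. Cohen, A. Blum, Y. Mansour, A. Saha and M. R. Walter. Eliciting user preferences for personalized multi-objective decision making through comparative feedback. arXiv:2302.03805, 2023.
\bibitem{DW} J. C. Duchi and M. J. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.
\bibitem{Wag} A. Wagenmaker, Y. Chen, M. Simchowitz, S. S. Du and K. Jamieson. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. \emph{ICML}, 2022.
\end{thebibliography}

\newpage
\appendix
\section*{Technical Appendix}

\section{Proofs}

Sections~\ref{app:ident} and~\ref{app:main} contain the entire proof of the recovery theorem.

\subsection{Proof of Theorem~\ref{thm:ident}}\label{app:ident}

\begin{proof}
Let $F(w)=e^{(L(\ws)-L(w))/2}$, and put
\[
U=\Bigl\{w:\frac\rho2\le\|w-\ws\|\le\frac{3\rho}2\Bigr\},\qquad
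Z=\int_UF(w)\,dw,\qquad
a=\frac{\kappa\lambda N\rho^2}{128},\qquad
r=\rho\sqrt{\frac{\kappa\lambda d}{8B^2}}.
\]
Since $\lambda d\le\operatorname{tr}\Sigma\le B^2$ and $\kappa\le1/4$, we have $r\le\rho/2$. Let $\omega$ be the volume of the unit ball in $\R^d$.

\medskip\noindent\textbf{The mean is small.}
Fix $w\in U$ and $i$, and write $s=\Delta_i^\top\ws$ and $t=\Delta_i^\top w$. Then $|s|\le BS$ and $|t-s|\le3\rho B/2\le1$, so $A''\ge\kappa$ between $s$ and $t$. The $i$th comparison contributes the factor $\sqrt{p_t(y_i)/p_s(y_i)}$ to $F(w)$. Given $\Delta_i$, its mean is
\[
\sum_{y\in\{0,1\}}\sqrt{p_s(y)p_t(y)}
=\exp\Bigl(A\bigl(\tfrac{s+t}2\bigr)-\tfrac{A(s)+A(t)}2\Bigr)
\le e^{-\kappa(t-s)^2/8}
\le1-\frac{\kappa(t-s)^2}{16},
\]
where the last step uses $e^{-x}\le1-x/2$ on $[0,1]$. Average over $\Delta_i$, multiply over the independent comparisons, and use $1-x\le e^{-x}$:
\[
\E F(w)\le\exp\Bigl(-\frac{\kappa N}{16}(w-\ws)^\top\Sigma\,(w-\ws)\Bigr)\le e^{-2a}.
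\]
Integrating over $U$ gives $\E Z\le\omega(3\rho/2)^de^{-2a}$.

\medskip\noindent\textbf{Failure makes the integral large.}
Fix a sample for which some $w$ has $L(w)\le L(\ws)$ and $\|w-\ws\|\ge\rho$. By convexity, the segment from $\ws$ to $w$ contains a point $v$ with $\|v-\ws\|=\rho$ and $L(v)\le L(\ws)$. Let $h$ be uniform in the ball of radius $r$ about the origin. Then $v+h\in U$. By symmetry, $\E_hh=0$ and $\E_h[hh^\top]\preceq(r^2/d)I$. Taylor's formula with $A''\le1/4$ gives
\[
\E_hL(v+h)\le L(v)+\frac18\sum_{i=1}^N\E_h(\Delta_i^\top h)^2
\le L(\ws)+\frac{NB^2r^2}{8d}=L(\ws)+2a.
\]
By Jensen's inequality, $Z\ge\omega r^d\,\E_hF(v+h)\ge\omega r^de^{-a}$.

\medskip\noindent\textbf{Markov's inequality.}
The probability of failure is therefore at most
\[
\frac{\E Z}{\omega r^de^{-a}}\le\Bigl(\frac{3\rho}{2r}\Bigr)^de^{-a}
=\Bigl(\frac{18B^2}{\kappa\lambda d}\Bigr)^{d/2}e^{-a},
\]
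and this is at most $\delta$ by \eqref{eq:N}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $D$ be the return difference of two selected trajectories. They do not match, so $|w^\top D|>\epsilon$ for some $w$ with $\|w-\wh\|\le\rho$. Hence $|\wh^\top D|>\epsilon-\rho B\ge\epsilon/2$. All scores $\wh^\top R(\tau)$ lie in an interval of length $BS$, so at most $1+2BS/\epsilon$ trajectories are selected. The construction thus stops, and its stopping condition is \eqref{eq:goal}.

By Theorem~\ref{thm:ident}, with probability at least $1-\delta$ we have $\|\wh-\ws\|<\rho$, and then $\ws\in\Ch$ by \eqref{eq:cone}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use two standard facts. By Hoeffding's inequality, a sum of $m$ independent uniform signs is at least $m/2$ with probability at most $e^{-m/8}$. By data processing, any two laws $P,Q$ and any event $G$ satisfy
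\begin{equation}\label{eq:fano}
\mathrm{KL}(P\|Q)\ge P(G)\log\frac1{Q(G)}-\log2.
\end{equation}

\begin{proof}
Write $d=2m$. Take a one-step decision process whose returns are $d^{-1/2}$ times all concatenations of $m$ blocks from $\{(1,-1),(-1,1),(-1,-1)\}$. These are unit vectors, so $B=2$ is valid. A uniform block has covariance eigenvalues $4/9$ and $4/3$, so two independent uniform returns give $\lambda=8/(9d)$. The Pareto-optimal returns are
\[
x_s=d^{-1/2}(s_1,-s_1,\dots,s_m,-s_m),\qquad s\in\{\pm1\}^m.
\]
Let $\C=\{w\in\R^d_+:\|w\|\le3\}$, and put
\[
w_0=2\epsilon d^{-1/2}(1,\dots,1),\qquad w_s=w_0+2\epsilon x_s\in\C.
\]
Then $w_s^\top(x_s-x_t)=2\epsilon(1-s^\top t/m)$. So when $\ws=w_s$, success implies the event $G$ that some returned $x_t$ has $s^\top t\ge m/2$.

Draw $s$ uniformly. Let $P$ be the joint law of $s$, the data and the output when the labels follow $w_s$. Let $Q$ be that law when they follow $w_0$. Then $P(G)\ge1/2$. Under $Q$ the output is independent of $s$, so $Q(G)\le Ke^{-d/16}$.

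For any $z,z'$ and any return difference $\Delta$,
\[
\mathrm{KL}(p_z\|p_{z'})=A(z')-A(z)-A'(z)(z'-z)\le\frac{(z-z')^2}8,
\qquad
\E_s(x_s^\top\Delta)^2\le\frac{2\|\Delta\|^2}d\le\frac8d.
\]
The queries are independent of $s$, so summing over the labels gives $\mathrm{KL}(P\|Q)\le4N\epsilon^2/d$. Now \eqref{eq:fano} yields
\[
\frac{4N\epsilon^2}d\ge\frac12\Bigl(\frac d{16}-\log(4K)\Bigr)\ge\frac d{64}.\qedhere
\]
\end{proof}

\section{Limitations}

\textbf{Constants:} The bound \eqref{eq:N} contains the factor $\kappa^{-1}$ and a logarithm of $B^2/(\kappa\lambda d)$. The squared-error bound of \cite{ZJJ} has $\kappa^{-2}$ and no logarithm. Neither is smaller in all regimes, and we have not optimized the numerical constants.

\medskip\noindent\textbf{Computation:} The results count comparisons. Algorithm~\ref{alg} searches the Pareto front, which may be expensive in a large decision process.

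\medskip\noindent\textbf{One Hidden Weight Vector:} Under (B3) the labels depend on $\C$ only through $\ws$. Thus $\Ch$ is a confidence region for that preference, and we do not claim that it approximates all of $\C$.

\end{document}
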